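# THE COMMUNICATION COST OF SPLIT EQUALITY PROBLEMS WITH SHRINKING CONSTRAINTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents hold decreasing sequences of closed convex sets $C_n$ and $Q_n$, as in a shrinking projection method. At every stage they must produce $x_n\in C_n$ and $y_n\in Q_n$ with $\|Ax_n-By_n\|\le\varepsilon$. An exact solution is known to exist, with its common image in a given bounded symmetric convex set $K$. We study the total number of bits that a deterministic method must exchange over the infinite run, local computation being free. In every Banach space we bound this cost from above by the Kolmogorov widths of $K$ and from below by its Bernstein widths. If $K$ is the unit ball of a $d$-dimensional space, the cost is $d\min\{d,\varepsilon^{-2}\}$ up to logarithmic factors, whatever the norm. If both widths are of order $k^{-\beta}$, the whole run costs as little as transmitting one point of $K$, up to logarithmic factors, exactly when $\beta\le1/2$. For compact ellipsoids in Hilbert space, a second algorithm determines the cost from the semi-axes, up to logarithmic factors and constant factors in $\varepsilon$. We apply the results to split equality equilibrium and fixed point problems.

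**Keywords.** Split equality problem, shrinking projection method, communication complexity, widths, equilibrium problems, fixed point problems.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets. The *Split Equality Problem* (SEP) of Moudafi [21] reads
$$\text{find } x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$
It describes two agents whose private decisions interact only through a shared quantity in $E_3$. The following problems are special cases.

1. For $E_2=E_3$ and $B=I$, it is the split feasibility problem of Censor and Elfving [5].
2. When $C$ and $Q$ are fixed point sets, it is the split equality fixed point problem.
3. When $C$ and $Q$ are solution sets of equilibrium problems, convex minimisation problems or monotone inclusions, it is the split equality version of those problems.

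Ma *et al.* [14] treated split equality equilibrium and fixed point problems in Banach spaces. They needed semi-compactness to obtain strong convergence.

Mewomo *et al.* [18] asked whether such conditions can be dropped, and whether this can be done outside Hilbert spaces. In their algorithm $E_3$ is an arbitrary Banach space. Each agent keeps its own shrinking sets in the manner of [23], and only data in $E_3$ pass between the agents. Their convergence theorem fails as stated, because a private cut can remove the solution (Example 5.1). Their design nevertheless raises a basic problem. If each agent makes only valid cuts, how much must the two tell each other to keep their iterates matched?

**Definition 1.1.** Let $K\subset A(E_1)\cap B(E_2)$ be a nonempty bounded symmetric convex set, and let $\varepsilon>0$. The spaces, $A$, $B$, $K$ and $\varepsilon$ are known to both agents. An *instance* consists of closed convex sets $C_1\supset C_2\supset\cdots$ in $E_1$ and $Q_1\supset Q_2\supset\cdots$ in $E_2$ such that
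$$z^*:=Ap=Bq\in K\quad\text{for some } p\in\textstyle\bigcap_n C_n,\ q\in\bigcap_n Q_n. \tag{1.2}$$

At stage $n$, agent 1 learns $C_n$ and agent 2 learns $Q_n$. Then, repeatedly, agent 1 sends a bit or passes, and if it passes, agent 2 sends a bit or passes. When both pass, the stage ends. The agents must then output $x_n\in C_n$ and $y_n\in Q_n$, respectively, with
$$\|Ax_n-By_n\|\le\varepsilon .$$

In a *protocol*, each action of an agent is a function of its own sets so far and of the past conversation. We write $\operatorname{Comm}(K,\varepsilon)$ for the least worst-case total number of bits, over all stages, that a protocol can achieve.

Since protocols are deterministic, the definition covers sets that are built from earlier outputs. This way of counting is customary in distributed monitoring [6].

Tsitsiklis and Luo [24] began the study of communication in two-party convex optimisation. Their cutting-plane approach uses about $d^2$ bits in dimension $d$, up to logarithms. Vempala *et al.* [25] obtained a bound of the same order for convex programs with distributed constraints.

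Mayekar and Tyagi [16] constructed randomised gradient quantisers for the spaces $\ell_p^d$. These lead to about $d/\varepsilon^2$ bits for convex minimisation, but they rely on the coordinate structure of $\ell_p^d$. In a general norm even the number of cuts can be of order $d$, so sending each cut as a vector again costs $d^2$ bits.

**Questions:**

1. When is $\operatorname{Comm}(K,\varepsilon)$ finite, and how large is it?
2. Does it increase when $E_3$ is far from a Hilbert space?

We show that the cost is finite for all $\varepsilon$ exactly when $K$ is relatively compact. Theorems 3.1 and 3.5 bound it in every Banach space, and Theorem 3.3 refines the upper bound for ellipsoids. Up to logarithmic factors, they give the following answers.

* If $K$ is the unit ball of any $d$-dimensional space $E_3$ and $\varepsilon<1/4$, the cost is $d\min\{d,\varepsilon^{-2}\}$. Both bounds hold for each individual norm, so convexity and smoothness of the norm play no role.
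* Suppose that the Kolmogorov and Bernstein widths of $K$ are of order $k^{-\beta}$. For $\beta\le1/2$ the cost is $\varepsilon^{-1/\beta}$, which is the cost of transmitting one point of $K$. For $\beta>1/2$ it is at least $\varepsilon^{-4/(1+2\beta)}$, which is polynomially larger.
* If $K$ is a compact ellipsoid in a Hilbert space with semi-axes $\sigma_k$, the cost is $\sum_{\sigma_k>\varepsilon}\min\{k,\sigma_k^2/\varepsilon^2\}$, up to constant factors in $\varepsilon$.

The first algorithm merges cuts along a binary tree. It describes each merged cut only on a Bregman ball of the entropic barrier [4], at a cost proportional to the progress made. Convex combinations of cuts are the accuracy certificates of [22], and a different recursion on them appears in [3]. The second algorithm combines weighted majority [12] with online principal component analysis [9]. The lower bound combines V. Milman's quotient of subspace theorem [20] with an idea from the orthogonal vector game of [15].

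## 2. Preliminaries

We write $s\lesssim t$ if $s\le ct$ for an absolute constant $c$. The closed unit ball of $Y$ is $\mathbb B_Y$, and $S^\circ$ is the polar of $S$. The least number of translates of $T$ that cover $S$ is $\mathcal N(S,T)$. Hilbert norms are written $|\cdot|$.

**Definition 2.1.** For $k\ge1$, the *Kolmogorov* and *Bernstein widths* of $K$ are
$$d_k=\inf_{\dim Y<k}\ \sup_{z\in K}\operatorname{dist}(z,Y),\qquad b_k=\sup\{r\ge0:\ r\mathbb B_Y\subset K\text{ for some $Y$ with }\dim Y=k\}.$$
Here $Y$ ranges over subspaces of $E_3$, and $b_k=0$ if $k>\dim E_3$.

For the unit ball of a $d$-dimensional space, both widths are $1$ for $k\le d$ and $0$ afterwards. A *compact ellipsoid* in a Hilbert space is a set $\{\sum_k\sigma_kt_ke_k:\sum_k t_k^2\le1\}$, where $(e_k)$ is orthonormal and the nonnegative nonincreasing sequence $(\sigma_k)$ is finite or tends to $0$. Its widths are $d_k=b_k=\sigma_k$.

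**Lemma 2.2** (Bizeul and Klartag [2, Theorem 1.5], using [7, 10]). *Let $\xi$ be a centred random vector with a log-concave density in an $N$-dimensional normed space. Let $G$ be a centred Gaussian vector with the same covariance, and put $\ell=\log(2+N)$. Then $\ell^{-1}\mathbb E\|G\|\lesssim\mathbb E\|\xi\|\lesssim\ell\,\mathbb E\|G\|$.*

**Lemma 2.3** (E. Milman [19, Corollary 1.2]). *There is an absolute constant $c_0$ such that, for symmetric convex bodies $S,T\subset\mathbb R^N$ and $\ell=\log(2+N)$,*
$$\log\mathcal N(S,T)\le c_0\ell^2\log\mathcal N\big(T^\circ,(c_0\ell)^{-1}S^\circ\big).$$

**Lemma 2.4** (V. Milman [20]). *There is an absolute constant $\gamma$ with the following property. Every $k$-dimensional normed space has a subspace $Y'$ and a linear map $\pi:Y'\to\mathbb R^m$, with $m\ge k/2$, such that $|\pi y|\le\gamma\|y\|$ on $Y'$ and every $v\in\mathbb R^m$ has a preimage of norm at most $|v|$.*

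**Lemma 2.5** (Grünbaum's inequality; see [13]). *A closed half-space containing the barycentre of a log-concave probability density has probability at least $1/e$.*

Let $Y$ be an $N$-dimensional normed space and let $\mu$ be the uniform probability measure on $\mathbb B_Y$. Put $\Lambda(\theta)=\log\int e^{\langle x,\theta\rangle}d\mu(x)$ for $\theta\in Y^*$. The convex conjugate $\Psi_Y$ of $\Lambda$ is the *entropic barrier* [4]. It is smooth and strictly convex on the open unit ball and tends to $+\infty$ at the boundary.

Each $z$ in the open ball is the barycentre of the log-concave measure $\mu_z=e^{\langle\cdot,\theta\rangle-\Lambda(\theta)}\mu$, where $\theta=\nabla\Psi_Y(z)$. Substitution shows that the Bregman distance is a relative entropy:
$$D_Y(z,a):=\Psi_Y(z)-\Psi_Y(a)-\langle z-a,\nabla\Psi_Y(a)\rangle=\operatorname{KL}(\mu_z\,\|\,\mu_a).$$
We put $Z_Y(a,\kappa)=\{z:D_Y(z,a)\le\kappa\}$.

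Part (iii) of the next lemma is related to the dual Sudakov problem of [17]. Its proof uses Maurey's empirical method.

**Lemma 2.6.** *Let $\|z\|,\|a\|<1$, let $\kappa,\eta>0$, and put $\ell=\log(2+N)$. Then:*

*(i) $D_Y(z,a)\ge\frac12\|z-a\|^2$;*

*(ii) $D_Y(z,0)\le N\log2$ if $\|z\|\le\frac12$;*

*(iii) $\log\mathcal N(Z_Y(a,\kappa),\eta\mathbb B_Y)\lesssim1+\ell^4\kappa/\eta^2$.*

*Proof.* (i) By Pinsker's inequality, $\|z-a\|\le\|\mu_z-\mu_a\|_{L^1}\le\sqrt{2D_Y(z,a)}$.

(ii) We have $z+\frac12\mathbb B_Y\subset\mathbb B_Y$. Jensen's inequality on this subset gives $\Lambda(\theta)\ge\langle z,\theta\rangle-N\log2$ for all $\theta$. Hence $D_Y(z,0)=\Psi_Y(z)\le N\log 2$.

(iii) We may assume that $\eta<1$. Let $\bar\xi$ be the mean of independent samples $\xi_1,\dots,\xi_k$ from $\mu_z$. The vector $\sqrt k(\bar\xi-z)$ is centred and log-concave, and it has the same covariance as $\xi_1$. Two applications of Lemma 2.2 give
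$$\mathbb E\|\bar\xi-z\|\lesssim \ell^2k^{-1/2}\,\mathbb E\|\xi_1-z\|\le2\ell^2k^{-1/2}.$$
So there is an integer $k\lesssim\ell^4/\eta^2$, independent of $z$, for which the event $F_z=\{\|\bar\xi-z\|\le\eta/2\}$ has $\mu_z^{\otimes k}$-probability at least $1/2$.

For probability measures $P,P'$ and an event $F$, the data processing inequality gives
$$P(F)\log\frac1{P'(F)}\le\operatorname{KL}(P\|P')+\log2.$$
Therefore $\mu_a^{\otimes k}(F_z)\ge\frac14e^{-2k\kappa}$ for every $z\in Z_Y(a,\kappa)$. The events $F_z$ and $F_{z'}$ are disjoint when $\|z-z'\|>\eta$. A subset of $Z_Y(a,\kappa)$ with mutual distances greater than $\eta$ thus has at most $4e^{2k\kappa}$ points. A maximal such subset provides the covering. $\square$

The next lemma is a form of the Rademacher–Menshov dyadic argument.

**Lemma 2.7.** *Let $P_1\le\dots\le P_N$ be orthogonal projections in a Hilbert space, and let $\ell$ be an integer with $N<2^\ell$. Suppose that vectors $g_1,\dots,g_N$ satisfy $\sum_{i\le t}\langle x,(I-P_t)g_i\rangle^2\le M|x|^2$ for all $x$ and $t$. Then, for all $x$,*
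$$\sum_{t\le N}\langle x,(I-P_t)g_t\rangle^2\le M\ell^2|x|^2 .$$

*Proof.* Put $P_t=I$ and $g_t=0$ for $N<t\le2^\ell$. For a dyadic interval $J\subset\{1,\dots,2^\ell\}$ with left half $J^-$ and right half $J^+$, set $x_J=\sum_{s\in J^+}(P_s-P_{s-1})x$. Then
$$(I-P_t)x=\sum_{J:\,t\in J^-}x_J .$$
The projection $P_{\max J^-}$ annihilates $x_J$, so $\sum_{t\in J^-}\langle x_J,g_t\rangle^2\le M|x_J|^2$. For intervals of a fixed length, $\sum_J|x_J|^2\le|x|^2$. The sequence $(\langle x,(I-P_t)g_t\rangle)_t$ is therefore a sum of $\ell$ sequences, each of Euclidean norm at most $\sqrt M|x|$. $\square$

For Section 4, let $E$ be uniformly convex and uniformly smooth, with normalised duality map $J$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $S$, let $\Pi_Sy$ be the minimiser of $\phi(\cdot,y)$ on $S$.

**Lemma 2.8** ([1, 8]). *We have $\phi(x,\Pi_Sy)+\phi(\Pi_Sy,y)\le\phi(x,y)$ for $x\in S$. If $(u_n)$ is bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*

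## 3. Main Results

Both algorithms maintain a *public point* $w\in E_3$, determined by the bits sent so far. All choices that depend only on public data follow rules fixed in advance.

At stage $n$, agent 1 *accepts* $w$ if $\operatorname{dist}(w,AC_n)<\varepsilon/2$, and agent 2 accepts it if $\operatorname{dist}(w,BQ_n)<\varepsilon/2$. If both accept, they output points whose images lie within $\varepsilon/2$ of $w$, and the stage ends.

Otherwise the first agent that does not accept *rejects* $w$ by sending one bit. By the separation theorem and (1.2), this agent can choose, from its own data, a functional $g\in E_3^*$ with
$$\|g\|=1,\qquad\langle w-z^*,g\rangle\ge\varepsilon/2. \tag{3.1}$$
The agents then compute a new public point. It remains to specify this update and to bound the number of rejections and bits.

**Theorem 3.1.** *Let $E_3$ be any Banach space and let $K$ be relatively compact. Put*
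$$W=\sum_{k:\ d_k>\varepsilon/16}\Big(\frac{16\,d_k}{\varepsilon}\Big)^2 .$$
*Then $\operatorname{Comm}(K,\varepsilon)\lesssim W\log^{14}(2+W)$.*

*Proof.* Let $R=d_1=\sup_{z\in K}\|z\|$. If $R<\varepsilon/2$, the point $w=0$ is always accepted. So assume that $R\ge\varepsilon/2$, and put $L=\log(2+W)$. Note that $R/\varepsilon\le\sqrt W$. The argument has five steps.

**Step 1: Decomposition into scales.** Put $r_j=2^{-j}R$, and let $m$ be the least integer with $r_m\le\varepsilon/8$. Then $r_m>\varepsilon/16$ and $m\lesssim L$.

For $1\le j\le m$, let $n_j=\#\{k:d_k\ge r_j\}$, so that $n_j\le W$. Choose a subspace $Y_j'$ of dimension at most $n_j$ such that every point of $K$ is within $r_j$ of it. Put $Y_0'=\{0\}$ and $Y_j=Y_j'+Y_{j-1}'$. Let
$$X=Y_1\times\dots\times Y_m,\qquad\|x\|=\sum_j\|x_j\|,\qquad \Sigma x=\sum_jx_j\in E_3 .$$
Then $\dim Y_j\le2n_j$ and $\log(2+\dim X)\lesssim L$.

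Differences of successive approximants to $z^*$ give a point $x^*\in X$ with
$$\|x_j^*\|\le3r_j,\qquad\|z^*-\Sigma x^*\|\le\varepsilon/8. \tag{3.2}$$
Exchanging the order of summation, we also get
$$\sum_jn_jr_j^2\le\frac43\sum_{d_k>\varepsilon/16}d_k^2=\frac{\varepsilon^2W}{192}. \tag{3.3}$$

**Step 2: The Bregman balls.** Put $\rho_j=6r_j$ and $O=\{x\in X:\|x_j\|<\rho_j\text{ for all }j\}$. The diameter of $O$ is at most $12R$. On $O$ define
$$\Psi(x)=\sum_j\rho_j^2\,\Psi_{Y_j}(x_j/\rho_j).$$
Let $D$ be its Bregman distance and $Z(a,\kappa)=\{x\in O:D(x,a)\le\kappa\}$. For $\kappa>0$ this is a compact convex neighbourhood of $a$. Lemma 2.6(i) and (ii), with (3.2) and (3.3), give
$$D(x,a)\ge\frac{\|x-a\|^2}{2m},\qquad D(x^*,0)\le72\sum_jn_jr_j^2\le\varepsilon^2W. \tag{3.4}$$

The set $Z(a,\kappa)$ lies in the product of the sets $\rho_jZ_{Y_j}(a_j/\rho_j,\kappa/\rho_j^2)$. Covering each factor to accuracy $\eta/m$ by Lemma 2.6(iii), we obtain
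$$\log\mathcal N(Z(a,\kappa),\eta\mathbb B_X)\lesssim L+L^7\kappa/\eta^2. \tag{3.5}$$

Let $I$ be the least integer with $2^I\ge128mW$, so that $I\lesssim L$. For $0\le i\le I$ put
$$\kappa_i=\frac{2^i\varepsilon^2}{128m},\qquad\delta=\frac{\varepsilon}{40I},\qquad\varepsilon_i=\frac\varepsilon8+5i\delta .$$
Then $\varepsilon^2W\le\kappa_I\le2\varepsilon^2W$ and $\varepsilon_I=\varepsilon/4$.

**Step 3: Transmitting an affine function on a ball.** Let $Z=Z(a,\kappa_i)$ be public. Suppose that one agent knows a $1$-Lipschitz affine function $h$ on $X$ with $|h(a)|\le12R$. We claim that
$$\lesssim L^{13}\kappa_i/\varepsilon^2\ \text{ bits} \tag{3.6}$$
suffice to make public an affine function $\tilde h$ with $|h-\tilde h|\le\delta$ on $Z$.

The agent sends $h(a)$ to within $\delta/2$, using $\lesssim L$ bits. The linear part of $h$ lies in $\mathbb B_{X^*}$. The agent locates it in a fixed minimal covering of $\mathbb B_{X^*}$ by translates of $\frac\delta2(Z-Z)^\circ$. This determines $h(x)-h(a)$ to within $\delta/2$ for all $x\in Z$.

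Apply Lemma 2.3, the inequality $\mathcal N(Z-Z,2\eta\mathbb B_X)\le\mathcal N(Z,\eta\mathbb B_X)^2$, and (3.5) with $\eta$ of order $\delta/L$. They give
$$\log\mathcal N\big(\mathbb B_{X^*},\tfrac\delta2(Z-Z)^\circ\big)\lesssim L^2\big(L+L^9\kappa_i/\delta^2\big).$$
Since $\delta\gtrsim\varepsilon/L$ and $\kappa_i/\varepsilon^2\gtrsim1/L$, this proves (3.6).

**Step 4: The recursion.** The agents run $\mathsf P_I(0)$, defined as follows. If a call terminates, it leaves a private affine function $h^\iota$ with each agent $\iota\in\{1,2\}$.

**Algorithm 3.2.**

*Procedure $\mathsf P_0(a)$.* Make $w=\Sigma a$ the public point and keep it until it is rejected, through as many stages as necessary. The rejecting agent takes $g$ from (3.1) and sets $h^\iota(x)=\langle w-\Sigma x,g\rangle$. The other agent sets its function to $0$.

*Procedure $\mathsf P_i(a)$ for $i\ge1$.* Put $Z=Z(a,\kappa_i)$.

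1. Run $\mathsf P_{i-1}(a)$, with results $f_1^1,f_1^2$. Transmit both on $Z$, and let $\tilde f_1$ be the sum of the two public approximations.
2. Put $S=\{x\in Z:\tilde f_1(x)\ge\varepsilon_{i-1}+3\delta\}$. Let $a'$ minimise $D(\cdot,a)$ on $S$, with $a'=a$ if $S$ is empty.
3. Run $\mathsf P_{i-1}(a')$, with results $f_2^1,f_2^2$. Transmit both on $Z$, and let $\tilde f_2$ be the sum of the two public approximations.
4. Choose $\lambda\in[0,1]$ minimising $\max_Z(\lambda\tilde f_1+(1-\lambda)\tilde f_2)$. Agent $\iota$ sets $h^\iota=\lambda f_1^\iota+(1-\lambda)f_2^\iota$.

By induction, $h=h^1+h^2$ is a convex combination of the functions created at rejections, and $h^\iota$ collects the terms of agent $\iota$. Each of those functions is $1$-Lipschitz and vanishes at a point of $O$. Hence Step 3 applies to every transmission. Moreover, (3.1) and (3.2) give
$$h(x^*)\ge3\varepsilon/8. \tag{3.7}$$

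We claim that a terminating call $\mathsf P_i(a)$ also satisfies
$$h\le\varepsilon_i\quad\text{on }Z(a,\kappa_i). \tag{3.8}$$
For $i=0$, (3.4) gives $h(x)\le\|x-a\|\le\sqrt{2m\kappa_0}=\varepsilon_0$.

Let $i\ge1$. By induction, $\tilde f_1\le\varepsilon_{i-1}+2\delta$ on $Z(a,\kappa_{i-1})$, so $S$ misses that ball. If $S$ is nonempty, it follows that $D(a',a)>\kappa_{i-1}$. Since $S$ is convex, optimality of $a'$ gives $\langle x-a',\nabla\Psi(a')-\nabla\Psi(a)\rangle\ge0$ for $x\in S$. The three-point identity then yields
$$D(x,a')\le D(x,a)-D(a',a)\le\kappa_i-\kappa_{i-1}=\kappa_{i-1}\qquad(x\in S).$$
By induction again, $\tilde f_2\le\varepsilon_{i-1}+2\delta$ on $S$.

Thus $\min\{\tilde f_1,\tilde f_2\}\le\varepsilon_{i-1}+3\delta$ on all of $Z$. By the minimax theorem, the chosen $\lambda$ satisfies $\lambda\tilde f_1+(1-\lambda)\tilde f_2\le\varepsilon_{i-1}+3\delta$ on $Z$. Replacing the approximations by the true functions adds at most $2\delta$. This proves (3.8).

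**Step 5: Counting.** By (3.4), $x^*\in Z(0,\kappa_I)$. If $\mathsf P_I(0)$ terminated, (3.7) and (3.8) would give $3\varepsilon/8\le\varepsilon/4$. So it never terminates, and fewer than $2^I$ rejections occur in the entire run. In particular, every stage ends.

There are at most $2^{I-i}$ calls at level $i\ge1$, each with at most four transmissions. By (3.6), the total number of bits is
$$\lesssim2^I+\sum_{i=1}^I2^{I-i}L^{13}\kappa_i/\varepsilon^2\lesssim L^{14}W.\qquad\square$$

For ellipsoids, the contribution of the long axes can be reduced further.

**Theorem 3.3.** *Let $E_3$ be a Hilbert space, and let $K$ be contained in a compact ellipsoid with semi-axes $\sigma_1\ge\sigma_2\ge\cdots$. Put*
$$V(\eta)=\sum_{k:\ \sigma_k>\eta}\min\{k,\sigma_k^2/\eta^2\},\qquad L=\log\big(2+V(\varepsilon/16)+\sigma_1/\varepsilon\big).$$
*Then $\operatorname{Comm}(K,\varepsilon)\lesssim L^7\,V(\varepsilon/16)$.*

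*Proof.* As before, we may assume that $\sigma_1\ge\varepsilon/2$.

**Step 1: The protocol.** Let $H=\operatorname{span}\{e_k:\sigma_k>\varepsilon/16\}$ and $n=\dim H$, so that $n\le V(\varepsilon/16)$. Put $r_j=2^{1-j}\sigma_1$. Write $H=H_1\oplus\dots\oplus H_m$, where $H_j$ is spanned by those $e_k\in H$ with $r_j/2<\sigma_k\le r_j$, and $m\lesssim L$. Let $n_j=\dim H_j$.

The projection $x^*$ of $z^*$ onto $H$ satisfies $|z^*-x^*|\le\varepsilon/16$. Its components satisfy $|x_j^*|\le r_j$. Put $\delta=\varepsilon/8$. Let $w_t\in H$ be the $t$-th rejected point, and let $g_t$ be the projection onto $H$ of the vector in (3.1). Then
$$|g_t|\le1,\qquad\langle x^*-w_t,g_t\rangle\le-3\delta. \tag{3.9}$$

Put $\tau=\delta/(2\sigma_1\sqrt n)$, and let $\ell$ be the least integer with $2^\ell>8n\log(1/\tau)+1$. Define
$$q_j=\min\Big\{n_j,\frac{256m^2\ell^2r_j^2}{\delta^2}\Big\},\quad \bar q=\sum_jq_j,\quad N=\lfloor8\bar q\log(1/\tau)\rfloor+1,\quad M_j=\frac{N\delta^2}{128m^2\ell^2r_j^2}.$$
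Then $1\le\bar q\le n$ and $N<2^\ell$. Also $\ell\lesssim L$ and $\log(1/\tau)\lesssim L$.

**Algorithm 3.4.** The public state consists of subspaces $U_j\subset H_j$ and a finite measure $\nu$ on $U=\bigoplus_jU_j$. Initially $U=\{0\}$ and $\nu$ has mass $1$. The public point is the barycentre of $\nu$. At the $t$-th rejection the following steps are taken.

1. For each $j$, the rejecting agent forms $\Gamma_j=\sum_i\pi_jg_i\otimes\pi_jg_i$. The sum runs over its own rejections $i\le t$, and $\pi_j$ is the orthogonal projection onto the current space $H_j\ominus U_j$.
2. While $\|\Gamma_j\|>M_j$, it sends a unit vector $u\in H_j\ominus U_j$ within distance $1/2$ of a unit top eigenvector of $\Gamma_j$. The vector $u$ is adjoined to $U_j$, the measure $\nu$ is replaced by its product with the uniform probability measure on $[-\sigma_1,\sigma_1]u$, and $\Gamma_j$ is recomputed.
3. Let $P_t$ be the projection onto the resulting space $U$. The agent sends $\tilde g_t\in U$ with $|\tilde g_t|\le1$ and $|\tilde g_t-P_tg_t|\le\tau$.
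4. The density of $\nu$ is multiplied by $e^{-\psi_t}$, where $\psi_t(x)=\max\{0,\,1+\langle x-w_t,\tilde g_t\rangle/\delta\}$.

The transmitted vectors are taken from fixed nets, of sizes at most $5^{n_j}$ and $(3/\tau)^{\dim U}$, respectively.

**Step 2: The subspaces stay small.** Adjoining $u$ lowers the trace of the sender's $\Gamma_j$ by $\langle\Gamma_ju,u\rangle\ge M_j/2$. It does not increase the trace or the norm of the other agent's operator. Each rejection raises one of the two traces by at most $1$. Hence, during the first $N$ rejections,
$$\dim U_j\le\min\{n_j,2N/M_j\}=q_j .$$

**Step 3: Fewer than $N$ rejections occur.** Suppose that the $N$-th rejection occurs. After each update, both agents' operators in $H_j$ have norm at most $M_j$. So Lemma 2.7 applies in $H_j$ with $M=2M_j$. With the Cauchy–Schwarz inequality it gives
$$\sum_{t\le N}|\langle x^*,(I-P_t)g_t\rangle|\le\sum_j\sqrt N\,\ell\sqrt{2M_j}\,r_j=N\delta/8. \tag{3.10}$$

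The measure $\nu$ is always log-concave, and enlarging $U$ changes neither its mass nor its barycentre. We have $\psi_t\ge1$ on the set $\{\langle x-w_t,\tilde g_t\rangle\ge0\}$. By Lemma 2.5, each update multiplies the mass by at most $1-(1-1/e)/e<e^{-1/4}$. The final mass is therefore at most $e^{-N/4}$.

To bound it from below, use the adjoined vectors as an orthonormal basis of the final space $U$. Then $\nu$ has density $\exp(-\sum_t\psi_t)$ with respect to the uniform probability measure on the cube $[-\sigma_1,\sigma_1]^{\dim U}$. This cube contains $\bar x=P_Nx^*$ and every $w_t$, so $|\bar x-w_t|\le2\sigma_1\sqrt n$.

The points of the cube whose coordinates are all within $\delta/\sqrt n$ of those of $\bar x$ form a set of probability at least $\tau^{\bar q}$. For such a point $x$, (3.9) and $P_tw_t=w_t$ give
$$\langle x-w_t,\tilde g_t\rangle\le\langle x^*-w_t,P_tg_t\rangle+2\delta\le-\delta+|\langle x^*,(I-P_t)g_t\rangle| .$$
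By (3.10), $\sum_t\psi_t(x)\le N/8$. Consequently $\tau^{\bar q}e^{-N/8}\le e^{-N/4}$. This says that $N\le8\bar q\log(1/\tau)$, a contradiction.

**Step 4: Counting.** Each enlargement of $U_j$ costs $\lesssim n_j$ bits. Each rejection costs a further $\lesssim L\bar q$ bits, including one stop signal for each $j$. Since $\bar q^2\le m\sum_jn_jq_j$, the total is
$$\lesssim\sum_jn_jq_j+L^2\bar q^2\lesssim L^3\sum_jn_jq_j\lesssim L^7\sum_jn_j\min\{n_j,r_j^2/\varepsilon^2\}.$$
At least half of the indices $k$ in block $j$ satisfy $k\ge n_j/2$, and all of them satisfy $\sigma_k>r_j/2$. So the last sum is $\lesssim V(\varepsilon/16)$. $\square$

The next theorem applies to all protocols, with no restriction on what their messages mean.

**Theorem 3.5.** *Let $E_3$ be any Banach space. For every $k$ with $b_k>4\varepsilon$,*
$$\operatorname{Comm}(K,\varepsilon)\gtrsim k\min\{k,\,b_k^2/\varepsilon^2\}.$$

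*Proof.* Choose a $k$-dimensional subspace $Y$ and $r>\max\{4\varepsilon,b_k/2\}$ with $r\mathbb B_Y\subset K$. After rescaling we may assume that $r=1$ and $\varepsilon<1/4$. Fix a protocol that uses at most $M$ bits. We must show that $M\gtrsim k\min\{k,\varepsilon^{-2}\}$.

Throughout we take $Q_n=E_2$. The outputs $y_n$ are then determined by the conversation.

**Step 1: One stage.** For $z\in K$ take $C_n=A^{-1}(z)$. Then $\|By_1-z\|\le\varepsilon$. Recording the sender and the value of each bit, we see that there are fewer than $\frac434^M$ first-stage conversations. Hence
$$\mathcal N(K,\varepsilon\mathbb B_{E_3})<\tfrac43\,4^M. \tag{3.11}$$
A ball of radius $\varepsilon$ meets $Y$ inside a translate of $2\varepsilon\mathbb B_Y$. Comparing volumes in $Y$ gives $2^k<\frac434^M$, and so $M\ge k/4$.

Take $Y'\subset Y$, $\pi$ and $m\ge k/2$ from Lemma 2.4. Put
$$\sigma=2\gamma\varepsilon,\qquad N=\min\{\lfloor m/8\rfloor,\lfloor(17\sigma)^{-2}\rfloor\},\qquad s=\lfloor m/16\rfloor .$$
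If $m<64$ or $N=0$, then $\min\{k,\varepsilon^{-2}\}\lesssim1$ and we are done. Assume from now on that $m\ge64$ and $N\ge1$.

**Step 2: The instances.** Let $v_n\in\mathbb R^m$ be the image under $\pi$ of a nearest point of $Y'$ to $By_n$, selected by a fixed rule. If $Ax_n\in Y'$, then $|v_n-\pi Ax_n|\le\sigma$.

Fix a matrix $G$ with $\lfloor m/2\rfloor$ rows and $m$ columns, and with $\|G\|\le4\sqrt m$. At stage $n\le N$, choose a unit vector $e_n\in\ker G$ orthogonal to $e_i$ and $v_i$ for all $i<n$. This is possible because $\dim\ker G\ge m/2>2(N-1)$. Put
$$D_n=\{v\in\ker G:\langle v,e_i\rangle=17\sigma\text{ for }i\le n\},\qquad C_n=A^{-1}(\pi^{-1}D_n),$$
and let $C_n=C_N$ for $n>N$.

The point $17\sigma\sum_{i\le n}e_i\in D_n$ has norm at most $1$, so it has a preimage in $\mathbb B_Y\subset K$. Thus (1.2) holds wherever the construction is stopped.

Each $v_n$ is within $\sigma$ of $D_n$. Hence $|Gv_n|\le4\sqrt m\,\sigma$ and $\langle v_n,e_n\rangle\ge16\sigma$. The second inequality shows that $v_n$ is at distance at least $16\sigma$ from the span of $v_1,\dots,v_{n-1}$. Writing $\operatorname{Gram}$ for the Gram determinant, we obtain from Hadamard's inequality
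$$\frac{\operatorname{Gram}(Gv_1,\dots,Gv_N)}{\operatorname{Gram}(v_1,\dots,v_N)}\le\Big(\frac m{16}\Big)^N. \tag{3.12}$$

**Step 3: One conversation serves few matrices.** Now let $G$ have independent standard Gaussian entries. Since $\mathbb E\|G\|\le2\sqrt m$, the condition $\|G\|\le4\sqrt m$ has probability at least $1/2$.

Fix linearly independent vectors $v_1,\dots,v_N$. By Gram–Schmidt orthogonalisation, the ratio in (3.12) is a product of $N$ independent chi-square variables. Each has $\nu\ge\lfloor m/2\rfloor-N+1\ge3m/8$ degrees of freedom, and therefore
$$\mathbb E(\chi_\nu^2)^{-s}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-2s)}\le\Big(\frac4m\Big)^s.$$
By Markov's inequality, (3.12) holds with probability at most $4^{-sN}$.

The conversation of the first $N$ stages determines $v_1,\dots,v_N$. It is a word of length at most $M+N$ in five letters: four for the sender and value of a bit, and one for the end of a stage. There are at most $5^{M+N+1}/4$ such words. By Step 2, the corresponding events (3.12) cover $\{\|G\|\le4\sqrt m\}$. Hence $5^{M+N+1}\ge4^{sN}$. Since $s\ge4$, we conclude that
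$$M\ge sN/3\gtrsim k\min\{k,\varepsilon^{-2}\}.\qquad\square$$

Theorem 3.1 and inequality (3.11), whose proof holds for every $K$, settle the question of finiteness.

**Corollary 3.6.** *$\operatorname{Comm}(K,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $K$ is relatively compact.*

The next corollary answers Question 2 for unit balls.

**Corollary 3.7.** *Let $E_3$ be any normed space of dimension $d$, let $A$ and $B$ be onto, and let $0<\varepsilon<1/4$. Then*
$$d\min\{d,\varepsilon^{-2}\}\ \lesssim\ \operatorname{Comm}(\mathbb B_{E_3},\varepsilon)\ \lesssim\ d\min\{d,\varepsilon^{-2}\}\log^{14}(2d/\varepsilon).$$

*Proof.* The lower bound is Theorem 3.5 with $k=d$. Theorem 3.1 applies with $W=256d/\varepsilon^2$.

By John's theorem there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt d\,\|\cdot\|$. A protocol for this norm also serves the original one. Theorem 3.3 applies to it with $\sigma_1=\dots=\sigma_d=\sqrt d$ and $V\le d^2$. Take the better of the two protocols. $\square$

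**Corollary 3.8.** *If $K$ is a compact ellipsoid in a Hilbert space, then, in the notation of Theorem 3.3,*
$$L^{-1}V(4\varepsilon)\lesssim\operatorname{Comm}(K,\varepsilon)\lesssim L^7V(\varepsilon/16).$$

*Proof.* By Theorem 3.5, the $k$-th term of $V(4\varepsilon)$ is $\lesssim\operatorname{Comm}(K,\varepsilon)/k$. There are at most $V(\varepsilon/16)$ terms, so summation gives the lower bound. The upper bound is Theorem 3.3. $\square$

**Corollary 3.9.** *Let $E_3$ be any Banach space. Suppose that $b_k\ge c_1k^{-\beta}$ and $d_k\le c_2k^{-\beta}$ for all $k$, where $c_1,c_2,\beta>0$. The following hold for small $\varepsilon$, with positive constants $c,c'$ depending only on $c_1,c_2,\beta$.*

*(i) If $\beta\le1/2$, then $c\,\varepsilon^{-1/\beta}\le\operatorname{Comm}(K,\varepsilon)\le c'\varepsilon^{-1/\beta}\log^{15}(1/\varepsilon)$.*

*(ii) If $\beta>1/2$, then $\operatorname{Comm}(K,\varepsilon)\ge c\,\varepsilon^{-4/(1+2\beta)}$. For ellipsoids in Hilbert space this is sharp up to a factor $c'\log^7(1/\varepsilon)$.*

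*Proof.* (i) The sum defining $W$ has $O(\varepsilon^{-1/\beta})$ terms, and $W=O(\varepsilon^{-1/\beta}\log(1/\varepsilon))$. Apply Theorem 3.1, and apply Theorem 3.5 with $k=\lfloor(c_1/(5\varepsilon))^{1/\beta}\rfloor$.

(ii) Put $k_0=\lfloor\varepsilon^{-2/(1+2\beta)}\rfloor$. Then $b_{k_0}/\varepsilon\ge c_1\sqrt{k_0}$, so Theorem 3.5 gives a lower bound of order $k_0^2$. For an ellipsoid, splitting the sum at $k_0$ gives $V(\varepsilon/16)=O(k_0^2+\varepsilon^{-2}k_0^{1-2\beta})=O(k_0^2)$. $\square$

**Remark 3.10.** (i) In Corollary 3.9, transmitting one point of $K$ to accuracy $\varepsilon$ takes $\varepsilon^{-1/\beta}$ bits, up to a logarithm, by volume estimates. Since $4/(1+2\beta)>1/\beta$ for $\beta>1/2$, the threshold $\beta=1/2$ is exact. Finite-dimensional truncation followed by the cutting-plane bounds of [24, 25] would give only $\varepsilon^{-2/\beta}$.

(ii) The lower bound concerns deterministic protocols that produce an output at every stage. We do not claim that these rates are optimal when the sets never change. We also make no claim about running time, and the powers of the logarithms have not been optimised.

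## 4. Applications

In this section $E_1$ and $E_2$ are uniformly convex and uniformly smooth, while $E_3$ is arbitrary. The fixed point set of a mapping $T$ is $F(T)$, and $T$ is *closed* if its graph is closed. A mapping $R$ is of *firmly nonexpansive type* [11] if
$$\langle Rx-Ry,JRx-JRy\rangle\le\langle Rx-Ry,Jx-Jy\rangle\quad\text{for all }x,y. \tag{4.1}$$
This implies $\phi(p,Rx)\le\phi(p,x)$ for $p\in F(R)$.

### 4.1. Split equality equilibrium and fixed point problem

Let $f:E_1\times E_1\to\mathbb R$ vanish on the diagonal and be monotone. Assume that it is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. Let $P:E_1\to E_1^*$ be continuous and monotone, and let $\varphi:E_1\to\mathbb R$ be convex and lower semicontinuous. The generalised mixed equilibrium problem asks for $x$ with
$$f(x,u)+\langle u-x,Px\rangle+\varphi(u)-\varphi(x)\ge0\quad\text{for all }u\in E_1 .$$
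Its solutions are the fixed points of an everywhere defined resolvent satisfying (4.1); see [26] and [18, Lemma 2.12]. The same holds in $E_2$, so the next theorem covers a pair of such problems.

**Theorem 4.1.** *Let $R_1$ and $R_2$ be mappings of firmly nonexpansive type on $E_1$ and $E_2$. Let $\{T_i\}_{i\ge1}$ and $\{S_i\}_{i\ge1}$ be closed mappings on $E_1$ and $E_2$, and put*
$$\Omega_1=F(R_1)\cap\bigcap_iF(T_i),\qquad\Omega_2=F(R_2)\cap\bigcap_iF(S_i).$$
*Suppose that $K$ is relatively compact and that some $p\in\Omega_1$ and $q\in\Omega_2$, of norm at most a known number $\rho$, satisfy $Ap=Bq\in K$. Suppose also that, for a known sequence $1\le l_k\to1$,*
$$\phi(p,T_i^kx)\le l_k\phi(p,x),\qquad\phi(q,S_i^ky)\le l_k\phi(q,y)\qquad\text{for all }i,k,x,y .$$
*Then Algorithm 4.2 exchanges $\lesssim W\log^{14}(2+W)$ bits in total, with $W$ as in Theorem 3.1. Its iterates converge strongly to points $\hat x\in\Omega_1$ and $\hat y\in\Omega_2$ with $\|A\hat x-B\hat y\|\le\varepsilon$.*

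The last hypothesis holds for the uniformly quasi-$\phi$-asymptotically nonexpansive families of [18].

**Algorithm 4.2.** Agent 1 fixes $x_0\in E_1$ and starts from $C_1=\rho\mathbb B_{E_1}$. At stage $n$, the agents continue the protocol of Theorem 3.1 until both accept a public point $w_n$. Agent 1 then puts
$$C_n'=\{x\in C_n:\|Ax-w_n\|\le\varepsilon/2\},\qquad x_n=\Pi_{C_n'}x_0 .$$
It defines $C_{n+1}$ as the set of $x\in C_n$ such that
$$\phi(x,R_1x_n)\le\phi(x,x_n),\qquad\phi(x,T_i^kx_n)\le\phi(x,x_n)+4\rho^2(l_k-1)$$
for all $i\le n$ and $k\in\{n,n+1\}$. Agent 2 constructs $y_n$ and $Q_{n+1}$ in the same way from $B$, $R_2$ and $\{S_i\}$.

*Proof of Theorem 4.1.* The inequalities defining $C_{n+1}$ are affine in $x$. They hold at $p$, because $\phi(p,x_n)\le4\rho^2$. The same is true for agent 2, so the sets form an instance. Theorem 3.1 bounds the communication, and its proof shows that $w_n$ is eventually constant.

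From then on the sets $C_n'$ decrease. For large $m\ge n$, Lemma 2.8 gives
$$0\le\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
The bounded sequence $\phi(x_n,x_0)$ is thus eventually nondecreasing, and it converges. By Lemma 2.8, $(x_n)$ is a Cauchy sequence. Let $\hat x$ be its limit.

Since $x_{n+1}\in C_{n+1}$ and $l_k\to1$, Lemma 2.8 shows that $R_1x_n$, $T_i^nx_n$ and $T_i^{n+1}x_n$ all tend to $\hat x$. Closedness gives $T_i\hat x=\hat x$. Passing to the limit in (4.1) with $x=x_n$ and $y=\hat x$ gives
$$\langle\hat x-R_1\hat x,J\hat x-JR_1\hat x\rangle\le0.$$
As $J$ is strictly monotone, $R_1\hat x=\hat x$.

The same argument applies to $(y_n)$. Finally, the inequality $\|Ax_n-By_n\|\le\varepsilon$ passes to the limit. $\square$

The mappings need not be semi-compact or Lipschitz continuous. Each agent solves its own problem exactly in the limit, and the coupling equation holds to within $\varepsilon$.

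### 4.2. Split equality variational inclusion and convex minimisation problems

Let $M_1$ and $M_2$ be maximal monotone operators on $E_1$ and $E_2$. The resolvents $R_\iota=(J+M_\iota)^{-1}J$ satisfy (4.1), and $F(R_\iota)=M_\iota^{-1}(0)$; see [11]. Taking every $T_i$ and $S_i$ to be the identity in Theorem 4.1 gives the following.

**Corollary 4.3.** *Let $K$ be relatively compact. Suppose that $Ap=Bq\in K$ for some zeros $p$ of $M_1$ and $q$ of $M_2$, of norm at most a known number $\rho$. Then Algorithm 4.2 converges strongly to zeros $\hat x$ of $M_1$ and $\hat y$ of $M_2$ with $\|A\hat x-B\hat y\|\le\varepsilon$. It uses $\lesssim W\log^{14}(2+W)$ bits.*

For subdifferentials of proper lower semicontinuous convex functions, the limits are minimisers of those functions.

## 5. Examples

**Example 5.1.** We show that Theorem 3.1 of [18] fails as stated, using the notation of that paper. Take $E_1=E_2=E_3=\mathbb R$ and $A=B=I$, and let all equilibrium data vanish. Take $T_i=I$, $S_i=0$, $l_n=k_n=1$, $\alpha_{n,i}=2^{-i-1}$ and step size $\rho=1/4$. The hypotheses hold, and the solution set is $\{0\}\times\{0\}$.

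Start from $x_1=0$ and $y_1=1$. Then $e_1=-1$, $s_1=1/4$ and $u_1=z_1=1/8$. Hence
$$C_2=\{s:(s-1/8)^2\le s^2\}=[1/16,\infty),$$
so $x_n$ cannot converge to $0$. The gap is in Step 2 of that proof, where two separate inequalities are inferred from their sum.

**Example 5.2.** Let $E_3=C([0,1]^d)$, which is neither reflexive, smooth nor strictly convex. Let $E_1=E_2$ be the Hölder space of exponent $s\in(0,1]$. Let $A$ and $B$ be the inclusions, and let $K$ be the Hölder unit ball.

Piecewise multilinear interpolation gives $d_k=O(k^{-s/d})$. Hat functions with disjoint supports give $b_k\ge ck^{-s/d}$. If $d\ge2s$, Corollary 3.9 shows that the cost is $\varepsilon^{-d/s}$ up to logarithms. For Lipschitz functions on an interval, one function can be sent with $O(\varepsilon^{-1})$ bits, whereas $\operatorname{Comm}(K,\varepsilon)\ge c\,\varepsilon^{-4/3}$.

**Example 5.3.** Consider a domain decomposition into the unit disc and a surrounding annulus. Let $E_1$ and $E_2$ be their Sobolev spaces $H^1$, and let $A$ and $B$ be the trace maps into $E_3=L^2(\mathbb S^1)$. Let $K$ be the unit ball of $H^{1/2}(\mathbb S^1)$.

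In the Fourier basis, $K$ is an ellipsoid with $\sigma_k$ of order $k^{-1/2}$. This is the threshold case. The two traces can be kept within $\varepsilon$ of each other, under any consistent sequence of shrinking constraints, with $\varepsilon^{-2}$ bits up to logarithms. This order is optimal.

## 6. Conclusion

The deterministic communication cost of a split equality problem with shrinking constraints is controlled by the widths of the set of possible shared values. For unit balls of $d$-dimensional spaces it is the same in every norm, up to logarithms. We have also determined it, in the senses stated above, for compact Hilbert ellipsoids and for widths of order $k^{-\beta}$ with $\beta\le1/2$ in any Banach space.

For $\beta>1/2$ in a general Banach space, our bounds leave a gap between $\varepsilon^{-4/(1+2\beta)}$ and, up to logarithms, $\varepsilon^{-2}$. We do not know whether the Hilbert space exponent is correct there as well.
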